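# Dynamic Adaptive Streaming under Hard Constraints: A Polynomial-Time Approximation Scheme for the QoE Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point (AP) streams video to $N$ clients over unreliable i.i.d. channels, and can transmit to at most $M$ of them in each time-slot. Each client has its own packet duration, buffer size, video qualities and delivery probabilities. Its Quality of Experience (QoE) is measured by outage time, outage periods, video quality and quality changes, each normalized to lie in $[0,1]$.

We show that the set of achievable QoE vectors can be approximated in polynomial time. Fix $\varepsilon>0$. Given a target for every metric of every client, our algorithm either correctly reports that no policy meets the targets, or returns a policy that meets all $4N$ of them to within an additive $\varepsilon$. Its running time is polynomial in the input length and the largest buffer size in slots. The number of channels is arbitrary, and may be one. Unless P = NP, the running time cannot also be polynomial in $1/\varepsilon$.

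The main step shows that, for a bounded number of channels, the scheduler can plan with a constant number of bits per time scale, however many clients there are.

## I. Introduction

Video makes up most of the traffic in mobile networks, and viewers judge it by more than throughput. They notice how long playback stalls, how often it stalls, how good the picture is, and how often the picture quality changes. An AP must trade these effects against each other, and across clients.

Singh and Kumar [1], [2] posed this task as a constrained Markov decision process (MDP). Under an average power constraint, they showed that a price separates it into single client problems. They also considered the hard constraint of $M$ transmissions per slot, and proposed index policies for it. In [1] these are justified by a limit with many channels or, when quality is adapted, by assuming that the value function is separable.

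This leaves two questions. Which experiences can an AP with $M$ channels deliver? Can a policy that delivers them be found without solving an MDP of size exponential in $N$? We answer both algorithmically, up to an arbitrarily small additive error.

### A. Past Works

The problem is a restless bandit with several actions per arm [3]. Index and priority policies are asymptotically optimal when $M$ grows in proportion to $N$ and a global attractor condition holds [4], [5]. Policies that follow simulated copies of the arms replace that condition by a synchronization assumption [6]. Streaming over many channels is also studied in [7]. These results do not give near-optimality for small $M$.

General restless bandits are PSPACE-hard [8], and constant factor approximations exist for special classes [9]. For clients that share a common frame and keep no playback buffer, the feasible timely throughputs are characterized in [10]. Approximation schemes are known for data broadcast [11], recharging bandits [12] and pinwheel scheduling [13]. In those three problems the state evolves deterministically. We know of no earlier approximation scheme for the problem of [1].

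We borrow several ideas. Treating large and small items separately, and deleting a range between them, is standard in approximation schemes. Spending a constant number of bits on each of logarithmically many classes appears in [14]. We follow simulated copies as in [6], and use multiplicative weights as in [15]. Our hardness proof is a variant of the reduction in [16].

### B. Challenges

Prices alone do not describe the achievable region. Take one reliable channel and two clients with one-packet buffers, whose packets last two and three slots. On average they need only $5/6$ of the channel. Yet their transmission times must collide, so outages occur at a positive rate.

Clients also interact on many time scales. An unreliable client can occupy the channel for a long random period, which other clients survive only if they have filled their buffers beforehand.

Finally, the number of outage periods is unstable under rounding. A one-slot delay can start an outage period, and one lost packet can cause a long series of short ones.

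### C. Our Contribution

Theorem 1 minimizes any weighted average of the $4N$ metrics to within $\varepsilon$. Theorem 2 meets separate targets for all of them. For fixed $\varepsilon$, both run in time polynomial in the input length and the largest buffer size. Neither needs indexability, separability, or a lower bound on the delivery probabilities. Theorem 3 rules out a fully polynomial scheme unless P = NP.

The results concern one hop, known i.i.d. channels, and the constraint on the number of channels. The dependence on $\varepsilon$ is far too large for practical use.

## II. System Description

*Video File Description.* The video of client $n$ consists of packets that each play for $T_n$ slots. A packet is available in finitely many qualities $q$, with disutilities $d_n(q)\in[0,1]$.

*Network Description.* As in [1], the buffer level $l_n(t)\in\{0,\dots,B_n\}$ is the remaining play time, where $B_n\ge T_n$. Buffers start empty. A transmission attempt is legal when $l_n(t)\le S_n:=B_n-T_n+1$, and
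$$l_n(t+1)=(l_n(t)-1)^++T_n\,\mathbf 1\{\text{a packet is delivered in slot }t\}.$$
In each slot at most $M$ clients make one attempt each. An attempt with quality $q$ succeeds independently with probability $p_n(q)>0$. We write $p_n^*=\max_q p_n(q)$ and $B_{\max}=\max_nB_n$. Power is not constrained, so each quality is sent at its most reliable power level. Policies may randomize and use the whole history.

*Streaming Experience.* The rate of a quantity is the upper limit of its expected average per slot. Client $n$ has four metrics:

1. $m_{n,1}$ is the rate of outage slots, that is, slots with $l_n=0$.
2. $m_{n,2}$ is $\min(T_n,S_n)$ times the rate of outage periods.
3. $m_{n,3}$ is $T_n$ times the rate of disutility of delivered packets.
4. $m_{n,4}$ is $T_n$ times the rate of quality changes between consecutive delivered packets.

Each lies in $[0,1]$. If the buffer holds at least two packets, then $m_{n,2}$ counts outage periods per packet duration.

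## III. Problem Formulation

All input data are rational. Given weights $w_{n,i}\ge0$ with sum one, put $w_n=\sum_iw_{n,i}$ and
$$\mathrm{OPT}=\min_\pi\sum_{n,i}w_{n,i}\,m_{n,i}(\pi).\tag{Primal MDP}$$
Up to scaling, this includes the QoE cost of [1]. To *solve it to accuracy $\varepsilon$* is to produce a policy $\pi$ and numbers $\hat m_{n,i}\in[0,1]$ with
$$m_{n,i}(\pi)\le\hat m_{n,i}\ \text{ for all }n,i,\qquad \sum_{n,i}w_{n,i}\hat m_{n,i}\le\mathrm{OPT}+\varepsilon.\tag{1}$$

Every finite average cost MDP has an optimal stationary policy. Such a policy and its long-run averages can be computed by linear programming, in time polynomial in the size of the MDP [17, Ch. 9].

Throughout, $1/\varepsilon$ is a large integer. The notation $O(\cdot)$ hides absolute constants, while a *constant* may depend on $\varepsilon$. It suffices to attain accuracy $O(\varepsilon)$.

A policy may *simulate* another system. It takes the outcome of a simulated attempt from a real attempt when one is made, and from a coin otherwise.

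We drop the subscript $n$ when one client is discussed. Three facts follow from the dynamics:

- The fraction of slots spent playing is $T$ times the delivery rate.
- Each outage period ends with a delivery at level $0$.
- Deliveries in slots $t_1,\dots,t_2$ contain at most $t_2-t_1+B$ slots of video.

## IV. Single Client Problem

This section bounds the number of qualities and the number of channels.

**Lemma 1.** At a loss of $\varepsilon$, we may assume that each client has at most $J=1+1/\varepsilon$ qualities.

*Proof.* Classify qualities by $\lfloor d(q)/\varepsilon\rfloor$, and keep the most reliable quality $q'$ in each class. Replace an attempt with $q$ by an attempt with $q'$, made with probability $p(q)/p(q')$. The buffer process keeps its law. The disutility of a packet grows by at most $\varepsilon$, and no quality change is created. ∎

**Lemma 2.** Suppose that a client makes only some of the attempts of a simulated copy, and so misses deliveries at rate $\beta/T$. Then its attempts are legal, and each metric exceeds that of the copy by at most $\max(1,p^*T)\beta$.

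*Proof.* The real level never exceeds the simulated level. Slots in which only the copy is playing have rate $\beta$. A real outage period ends either together with a simulated one, or by a delivery in such a slot. The latter has conditional probability at most $p^*$. Deleting packets cannot increase the last two metrics. ∎

The factor $p^*T$ is unbounded. We remove it by changing the simulation.

**Lemma 3.** Let a stationary ergodic finite-state simulation generate a client's attempts at rate $a$. There is another stationary simulation, with attempt rate at most $(1+O(\varepsilon))a$, that has the following property. Suppose an independent process blocks each slot with probability at most $\beta$. Using only unblocked attempts, the client can keep each metric below its original value plus $O(\varepsilon)+C_0\beta$, where $C_0$ is a constant.

*Proof.* If $p^*T\le4$, apply Lemma 2. Assume $p^*T>4$, and let $\rho\le ap^*T$ be the playing fraction. Put $h=\varepsilon^{-2}$.

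A *session* is a maximal period of uninterrupted playback. We arrange that the sum, over sessions, of the squared number of packets has rate at most $C_0/T$. This suffices. After missing a delivery, the real client idles until the simulated buffer is empty, which creates no further outage period or quality change. A session of $j$ packets then loses at most $jT$ slots, with probability at most $j\beta$.

*Case 1: $B<2hT$.* After every $(h/\varepsilon)$-th delivery, freeze the simulation at its level $v$. If $v>S$, first advance it to level $S$, which skips no legal attempt. Let the buffer run empty. Then attempt the most reliable quality until the level is at least $\min(v,S)$, idle until equality holds, and resume.

During the refill the level has drift at least $3$. From any level the refill therefore takes at most $B$ expected slots, and it has a geometric tail on that scale. An interruption lasts $O(B)$ expected slots. Its number of packets has mean $O(h)$ and second moment $O(h^2)$, and it uses $O(h/p^*)$ expected attempts.

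Interruptions have rate $\varepsilon\rho/(hT)$. They stretch time by a factor $1+O(\varepsilon)$, add $O(\varepsilon)$ to each metric, and add $O(\varepsilon a)$ to the attempt rate. A session contains at most $h/\varepsilon$ packets besides those of one refill.

*Case 2: $B\ge2hT$.* Choose $h'=\varepsilon^{-i}$, with $1\le i\le1/\varepsilon$, so that sessions with packet counts in $[h',h'/\varepsilon)$ contain at most a fraction $\varepsilon$ of all packets. Then the first $h'$ packets of the sessions that reach $h'$ make up a fraction at most $2\varepsilon$.

When a session has received $h'$ packets, let the buffer drain, and skip the rest of that simulated session. Let $x(q)$ be the rate of skipped attempts with quality $q$, and put $\rho'=T\sum_qx(q)p(q)$. Skipped attempts occur during playback, so
$$\sum_qx(q)\le\rho'+2\varepsilon.\tag{2}$$

For each skipped delivery, insert a *run* with probability $1/h$. Runs have rate $r=\rho'/(hT)$ per simulated slot. A run starts with an empty buffer and makes $x(q)/r$ attempts of each quality, with unbiased random rounding. It uses consecutive slots, in decreasing order of $p(q)$. It stops early if $2h$ packets arrive, so its attempts are legal. It then lets the buffer drain. The early stop loses $O(\sqrt h)$ of the $h$ expected packets.

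The outage time in a run is at most one plus the largest excess of elapsed time over delivered video. Given the rounding, the expected delivered video is concave in time, so the expected excess is largest at an endpoint. By (2) and Doob's inequality, the expected outage time is at most
$$2\varepsilon/r+O\big((J+\sqrt h)T\big).$$
This amounts to $O(\varepsilon)$ per simulated slot.

Qualities with $pT\le4$ end an outage with probability at most $4/T$ per outage slot, so they add $O(\varepsilon)$ to the second metric. Qualities with $pT>4$ come first in a run. While they are used, a session dominates a branching process whose binomial offspring law has mean $4$, and it survives with probability at least $1/2$. These qualities thus start $O(1)$ expected sessions per run. A run also adds at most $J+1$ quality changes.

Time is again scaled by $1\pm O(\varepsilon)$, each metric grows by $O(\varepsilon)$, and the expected number of attempts does not grow. Sessions have at most $\max(h',2h)$ packets.

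In both cases the new simulation is a finite Markov chain, and we take its steady state. ∎

**Lemma 4.** There are constants $M_0\le M_1$ such that, for $M>M_1$, the Primal MDP reduces with loss $O(\varepsilon)$ to polynomially many instances with $M_0$ channels.

*Proof.* We may assume $M\le N$. Run an optimal stationary policy on a recurrent class whose cost is at most OPT. Give each client an independent simulation of this system, and apply Lemma 3 to its own coordinate. The attempt rates sum to at most $(1+O(\varepsilon))M$.

Let $M_0=\lceil C_0/\varepsilon^3\rceil$. If $M_1$ is large, there is a prime $P\ge M/M_0$ with $P=(1+O(\varepsilon))M/M_0$ such that this sum is at most $(1-\varepsilon)M_0P$. Give the clients three-wise independent uniform labels in $\{1,\dots,P\}$. Such labels have a sample space of polynomial size, obtained from quadratic polynomials over an extension of $\mathbb F_P$.

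The first $\lfloor M/M_0\rfloor$ labels receive $M_0$ channels each. A client has some other label, and is left unserved, with probability $O(\varepsilon)$. Block a client whenever at least $M_0$ other simulations with its label make an attempt. Chebyshev's inequality bounds the blocking probability by $1/(\varepsilon^2M_0)\le\varepsilon/C_0$.

Hence the optimal costs of the separate instances, together with the cost of the unserved clients, average to at most $\mathrm{OPT}+O(\varepsilon)$. Solve the instances for every labeling, and keep the labeling with the smallest $\sum w_{n,i}\hat m_{n,i}$. ∎

From now on $M$ is bounded by a constant.

## V. The Reduced MDP

### A. Heavy and light clients

For an integer $K\ge1$, define
$$\delta=\frac{\varepsilon}{K},\quad \Gamma=\frac{64M^2}{\delta^2},\quad b=\varepsilon^{-4},\quad \theta=\frac{\varepsilon}{18\,\Gamma^{2b+2}},\quad \kappa=\frac{4b}{\varepsilon\theta}.$$
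Let $H$ be a power of two with $H\ge2\kappa(3\Gamma)^\kappa/(\varepsilon\theta)$. Lemma 8 will fix a small $\eta>0$ and then an integer $K'>K$, both depending only on $\varepsilon$, $M$ and $K$.

Iterating $K\mapsto K'$ from $K=1$ gives $1/\varepsilon$ disjoint intervals $(K,K']$. For one of them, the clients with $p^*T\in(K,K']$ have total weight at most $\varepsilon$. We use that $K$ and leave those clients unserved.

A remaining client is *heavy* if $w_n\ge\eta$, and *light* otherwise. A quality $q$ of a light client is

- *discarded* if $w_np(q)T<\varepsilon\theta/M$;
- *free* if $w_np(q)T>F:=8\kappa H/\delta^2$;
- *paid* otherwise.

There are at most $M$ attempts per slot. So under any policy,
$$\sum_{n}w_nT_n\cdot(\text{rate of deliveries to }n\text{ with discarded qualities})\le\varepsilon\theta.\tag{3}$$
A client whose qualities are all discarded is left unserved.

### B. Blocks and words

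A light client receives video in *units* of $k$ packets, and its time axis is cut into *blocks* of $L$ slots. Here $L$ is a power of two, and there are two cases.

- A *shallow* client has $B\le bT$. Take $k=1$ and $L\in[B/(\varepsilon\theta),\,2B/(\varepsilon\theta))$.
- A *deep* client has $B>bT$. Take $k=\lfloor\varepsilon^3B/T\rfloor\ge1/\varepsilon$ and $L\in[B/\varepsilon,\,2B/\varepsilon)$.

A shallow client is *sensitive* if $S>\varepsilon T$. Every other shallow client has $m_{n,2}\le\varepsilon$ under all policies.

Put $U=kT$ and $\sigma=B-U$. Divide each block into $H$ *ticks* of length $D=L/H$. Then
$$L\le\kappa U,\qquad(3\Gamma)^\kappa D\le\frac{\varepsilon\theta U}{2},\qquad D\ge\frac TH\ge\frac{\varepsilon\theta}{M\eta H}.\tag{4}$$
In particular, $D$ is a large integer when $\eta$ is small.

For units that arrive in slots $t_1<t_2<\cdots$ of a block, define start times and gaps by
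$$s_1=t_1,\quad s_j=\max(t_j,\,s_{j-1}+U),\qquad g_1=\infty,\quad g_j=s_j-s_{j-1}-U.\tag{5}$$
If the buffer is initially empty, unit $j$ plays in slots $s_j+1,\dots,s_j+U$. The sequence is *feasible* if $s_j-t_j\le\sigma$ for all $j$, and no unit arrives in the last $3B$ slots of the block.

A *word* is the list of ticks and undiscarded qualities of some feasible sequence. Words have length at most $\kappa$. They form a tree of constant size, in which each word has at most $HJ$ extensions. The tree can be computed by dynamic programming over time and buffer level.

A sequence of $\ell$ units has four *scores*, one for each metric:
$$L-\ell U,\qquad \min(T,S)\sum_j\min\Big(1,\frac{g_j}{\theta T}\Big),\qquad U\sum_jd(q_j),\qquad T\,\#\{j>1:q_j\ne q_{j-1}\}.$$
The second score is replaced by zero unless the client is sensitive. The fourth is replaced by zero for deep clients. The second score charges a short gap only in proportion to its length, which makes it stable under rounding.

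A word is scored by placing each arrival at the start of its tick. This changes each gap by at most $2D$. By (4), it changes each score by at most $\varepsilon L$.

### C. Groups

Partition the served light clients into *groups*. Members of a group must have the same $L$, the same words, and the same paid and free qualities. The expected number of attempts needed to deliver one unit to every member of group $G$ is
$$y_G(q)=\sum_{n\in G}\frac{k_n}{p_n(q)}.$$

**Definition (Reduced MDP).** The state consists of the exact states of the heavy clients, the time modulo the largest block length, and one word for each group. Heavy clients act and incur costs as before.

In each slot a group may try to extend its word by the current tick and a quality $q$, provided the result is a word. If $q$ is free, the extension succeeds and uses no channel. If $q$ is paid, it uses one of the $M$ channels and succeeds with probability $1/y_G(q)$.

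At the end of a block, each member pays its weighted scores and the word is erased. An unserved client has metrics $(1,0,0,0)$.

**Lemma 5.** If every group is a single client, the optimal cost of the reduced MDP is at most $\mathrm{OPT}+O(\varepsilon)$.

*Proof.* Simulate an optimal policy of the Primal MDP, and copy it for the heavy clients. For a light client, ignore attempts with discarded qualities and attempts in the last $3B$ slots of a block. By (3), and since $B\le\varepsilon L$, this adds $O(\varepsilon)$ to the weighted outage time.

*Shallow clients.* Record the remaining deliveries. They form a feasible sequence, with no more disutility or quality changes than before.

Played from an empty buffer, this sequence keeps a level no higher than the simulated one. Its gaps that contain a simulated outage therefore meet distinct simulated outage periods. Its other gaps, after the first, have total length at most $5B+TZ$, where $Z$ counts the block's deliveries with discarded qualities. The second score thus exceeds the simulated cost by at most $T+(5B+TZ)/\theta$. By (3) and the choice of $L$, the weighted average of this excess is $O(\varepsilon)$ per slot.

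*Deep clients.* Promote each remaining delivery to a unit with probability $1/k$. Accept the unit if the sequence stays feasible, a condition known before the attempt. An attempt produces a unit with probability $p/k$, so this event can be identified with success in the reduced MDP. Expected disutility does not increase.

Let $Z(t)$ be the promoted video minus the video offered for promotion, up to slot $t$ of the block. This is a martingale, and
$$\mathbb E\max_tZ(t)^2\le8UL\le16\varepsilon^2B^2.$$
Suppose a unit is rejected at time $t$, in a session of accepted units that began at $t_0$. The accepted video exceeds $t-t_0+B-U$. The promoted video is at most $t-t_0+B+2\max|Z|$. So the session rejects at most $U+2\max|Z|$ slots of video. Such a session lasts at least $B-U$ slots, so a block contains $O(L/B)$ of them. The expected rejected video is $O(\varepsilon L)$.

In both cases a paid attempt is made only when the simulated policy uses a channel. ∎

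**Lemma 6.** There are a constant $C$ and a computable partition into at most $C\log(2B_{\max})$ groups, each of weight at most $\eta$, for which the reduced MDP has optimal cost at most $\mathrm{OPT}+O(\varepsilon)$. The partition may leave further clients unserved.

*Proof.* Let $c_n(v)\in[0,1]$ be the cost of word $v$ divided by $w_nL$. Put $\nu_n(q)=w_np_n(q)/k_n$, the expected weight that one attempt moves. For a paid quality, $\nu_n(q)D$ lies between two positive constants.

Fix a small constant $\iota$. Two clients have the same *type* if they may share a group and agree in all the numbers $\lfloor c_n(v)/\varepsilon\rfloor$ and, for paid $q$, $\lfloor\log_{1+\iota}\nu_n(q)\rfloor$. Each $L$ allows a constant number of types. So the number of types $\Theta$ is at most a constant times $\log(2B_{\max})$.

Fix $\omega\le\eta/3$. Clients of weight at least $\omega$ remain alone. Pack the other clients of each type into groups with weights in $[2\omega,3\omega]$, and leave a remainder of weight below $2\omega$ unserved. There are at most $1/\omega$ groups. An attempt by a group $G$ moves expected weight $\sum_{n\in G}w_n/y_G(q)$, which lies between its members' values of $\nu_n(q)$.

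Simulate the policy of Lemma 5, and copy it for all clients that were not packed. Fix one block and one type, whose packed clients and remainder have total weight $W$. For an edge $e$ of the word tree, let $X_e(t)$ be the simulated weight that has crossed $e$ by slot $t$. Define $Y_e(t)$ likewise for the groups.

In each slot, the groups at a word $v$ act as follows. Each simulated paid attempt from $v$ is copied by an unused group, if one is available. Then unused groups move along each free edge $e$, for as long as $Y_e\le X_e$ is preserved. Call $v$ *exhausted* in this slot if all its groups have been used.

For a paid edge, let $A_e$ and $A'_e$ be the compensators of $X_e$ and $Y_e$. Set
$$E=3M\omega+\sum_{e\text{ paid}}\Big(2\max_t|X_e-A_e|+2\max_t|Y_e-A'_e|+\iota\max_tA_e\Big).$$
Each client or group has weight at most $3\omega$ and crosses an edge at most once. By Doob's inequality, $\mathbb E E$ is at most a constant times $\omega+\sqrt{\omega W}+\iota W$.

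We always have $Y_e\le X_e+E$. Over an interval in which $v$ is never exhausted, $X_e-Y_e$ grows by at most $E$ on paid edges out of $v$. At the end of such an interval it is at most $3\omega$ on free edges.

Suppose $X-Y\le z$ at all times on the edge into $v$, with $z=2\omega$ at the root. If $v$ is exhausted in slot $t$, at most $M$ of its groups fail to leave. Therefore
$$\sum_{e\text{ out of }v}Y_e(t)\ \ge\sum_{e\text{ out of }v}X_e(t)-z-3M\omega.$$
Apply this at the last exhaustion, and use the upper bounds on the other outgoing edges. This gives $X_e-Y_e\le z+(HJ+2)E$ at all times, on every edge out of $v$.

By induction down the tree, the two final weights at each word differ by at most a constant times $E$. The cost rate of this type thus grows by at most
$$\varepsilon W+C_1\big(\omega+\sqrt{\omega W}+\iota W\big),$$
where the constant $C_1\ge1$ does not depend on $\iota$. Take $\iota=\varepsilon/C_1$ and $\omega=\min\{\eta/3,\ \varepsilon^2/(C_1^2\Theta)\}$. By the Cauchy–Schwarz inequality, the sum over types is $O(\varepsilon)$. ∎

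There are at most $1/\eta$ heavy clients. The reduced MDP therefore has at most $(2B_{\max})^{C}$ states and actions, for a constant $C$ that does not depend on $N$.

## VI. Prioritizing Clients

The AP simulates an optimal stationary policy of the reduced MDP, using coins for the outcomes of the groups. It serves the real clients as follows.

*Heavy clients.* Each slot is *marked* independently with probability $\delta$. In unmarked slots, heavy clients copy the simulation. In a marked slot, a heavy client with $p^*T\le K$ idles. A heavy client with $p^*T>K'$ replaces an attempt with $q$ by an attempt with its most reliable quality, made with probability $p(q)/p^*$. In every case the simulation keeps its law and is independent of the marks.

*Light clients.* In each block, each group is switched off independently with probability $\delta$. This does not affect the simulation. When a group that is on extends its word in slot $t_j$, each member receives a *job*, born at $t_j$. The job is to obtain one unit of the chosen quality.

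For one client and one block, let $f_j$ be the slot in which job $j$ is completed. Put $s'_1=f_1$ and $s'_j=\max(f_j,s'_{j-1}+U)$. For a sensitive client, job $j$ is a *restart* if $j=1$ or $t_j+\Gamma D>s'_{j-1}+T$. Job $j$ is released in slot
$$r_j=\max\{\,t_j+D_j,\ \ f_{j-1}+1,\ \ s'_{j-1}+U-\sigma\,\},\tag{6}$$
where $D_j=\lceil2\theta T\rceil$ for a restart and $D_j=D$ otherwise. For $j=1$ only the first term is present. Restarts are delayed on purpose, so that the short gaps that follow are absorbed.

*Priorities.* The *rank* $\Delta$ of a job is the least power of two that is at least $r_j-t_j$. The channels left by the heavy clients go to the released jobs of smallest rank. A job unfinished after slot $t_j+\Gamma\Delta/2$ is cancelled, and its client idles for the rest of the block. So every released job ends within $\lambda_j:=\Gamma(r_j-t_j)$ slots of its birth.

**Lemma 7.** A light client's attempts are legal, its ranks lie in $[D,L]$, and its buffer is empty at the end of each block. If its group is on and none of its jobs is cancelled, its total for each metric in the block is at most the corresponding score plus $O(\varepsilon L)$.

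*Proof.* By the last term of (6), older video lasts at most $\sigma$ slots beyond $r_j$. A new packet therefore waits at most $\sigma+(k-1)T=B-T$ slots, so its attempt is legal.

Define $s_j$ and $g_j$ from the birth times by (5). The births lie within $D$ of a feasible sequence, so $s_j-t_j\le\sigma+2D$. The offset $\phi_j=s'_j-s_j\ge0$ satisfies
$$\phi_j\le\max(\lambda_j,\phi_{j-1}),\qquad r_j-t_j\le\max\{D_j,\ \lambda_{j-1},\ \phi_{j-1}+2D\}.\tag{7}$$
We shall show that $\lambda_j\le\varepsilon U$. The claims about ranks and the empty buffer then follow, since no job is born in the last $3B-D$ slots.

*Clients that are not sensitive.* By (7) and (4), $\lambda_j\le(3\Gamma)^\kappa D\le\varepsilon U$. For a deep client, each unit causes at most one quality change. It ends at most $1+\varepsilon k$ outage periods, because deliveries at level $0$ are at least $T$ slots apart. Both effects total $O(\varepsilon L)$. For a shallow client, outage periods contribute at most $\varepsilon L$.

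*Sensitive clients.* Put $\mu=3\Gamma\theta T$. We prove by induction that $\phi_j\le\mu$, that $\lambda_j\le\varepsilon T/2$, and that only a restart can end an outage. Note that $\varepsilon T/2\le\sigma$.

At a restart the first term of (6) is the largest, since $\Gamma D\le\theta T/2$. Hence $\lambda_j\le\mu$ and $\phi_j\le\mu$.

Suppose job $j$ is not a restart. If the first or third term of (6) is the largest, then $\lambda_j\le3\Gamma\mu$. If the second is the largest, then $\lambda_j\le\Gamma\lambda_{j-1}$ and $t_j-t_{j-1}\le T/2$. In that case the waiting time $s_j-t_j$ grows by at least $T/2$. Waiting times are at most $bT$, so this happens at most $2b$ times in a row. Thus
$$\lambda_j\le3\Gamma^{2b+1}\mu=\varepsilon T/2.$$

Moreover $f_j\le s'_{j-1}+T$, whichever term of (6) is the largest:

- For the first term, $f_j\le t_j+\Gamma D$, and the job is not a restart.
- For the second, $t_j\le s'_{j-1}$ and $\lambda_j\le T$.
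- For the third, $t_j\le s'_{j-1}+T-\sigma$ and $\lambda_j\le\sigma$.

So there is no outage, and $\phi_j=\phi_{j-1}-g_j$. This completes the induction.

At a restart, $s_j\le t_j+\Gamma D$, and hence $\phi_j\ge2\theta T-\Gamma D$. At the next restart $j'$, the definition gives $g_{j'}>\phi_{j'-1}-\Gamma D$. Therefore
$$g_{j+1}+\dots+g_{j'}>2\theta T-2\Gamma D\ge\theta T.$$
The number of restarts is thus at most $\sum_j\min(1,g_j/(\theta T))$, as the second score requires.

Finally, for every client the outage time and the disutility equal their scores. A shallow client has at most one extra quality change, at the start of the block. ∎

**Lemma 8.** Choose $\eta$ small enough, and then $K'$ large enough, in terms of $\varepsilon$, $M$ and $K$. Then for each light client, the long-run expected fraction of blocks with a cancellation is at most $\varepsilon$.

*Proof.* Sample in advance the *work* of each job, meaning the number of attempts it needs. Let $u(t)$ be the number of channels left by the heavy clients in slot $t$. Let $a(t)\le u(t)$ be the number of simulated paid attempts.

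Fix a rank $\Delta$, and cut time into consecutive *cells* of length $\Delta$. Let $V$ be the work of all jobs born in a cell to clients with $D\le\Delta$. Call the cell *good* if
$$V\le\sum_{t\in\text{cell}}u(t)-\delta^2\Delta/4.\tag{8}$$

*Step 1: most cells are good.* It suffices that
$$\sum u(t)\ge\delta\Delta/2\qquad\text{and}\qquad V\le(1-\delta)\sum a(t)+\delta^2\Delta/4.\tag{9}$$

A cell has at least $3\delta\Delta/4$ marked slots, except with probability $O(1/(\delta\Delta))$. A heavy client transmits in marked slots at rate at most $\delta/(p^*T)$, and only if $p^*T>K'$. By Markov's inequality, heavy clients use more than $\delta\Delta/4$ marked slots in a long-run fraction at most $4/(\eta K')$ of cells. This controls the first inequality of (9).

For the second, let $V_0$ be the sum of $y_G(q)$ over all extensions in the cell by groups with $D\le\Delta$. These groups have $L\le H\Delta$. Since
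$$y_G(q)=\sum_{n\in G}\frac{U_nw_n}{w_np_n(q)T_n},$$
each $y_G(q)$ is at most $\zeta\Delta$, where $\zeta=HM\eta/(\varepsilon\theta)$. A group makes at most $\kappa$ extensions per block. The same formula then shows that free extensions contribute at most $\kappa H\Delta/F=\delta^2\Delta/8$ to $V_0$.

The paid part of $V_0$, minus the number of paid attempts by these groups, is a martingale sum with variance at most $M\zeta\Delta^2$.

Given the simulation, $V$ has mean $(1-\delta)V_0$. It is a sum of independent terms, one for each group and block. A sum of independent geometric variables has second moment at most twice its squared mean. So the conditional variance of $V$ is at most $2\kappa\zeta\Delta V_0$. By Chebyshev's inequality, the second inequality of (9) fails with probability $O(\kappa M\zeta/\delta^4)$.

By (4), $\Delta$ is large when $\eta$ is small. We can therefore make the long-run fraction of bad cells as small as we wish, uniformly over ranks.

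*Step 2: a cancellation requires a nearby bad cell.* Suppose a job of rank $\Delta$, born at $t$, is unfinished after $t_1=t+\Gamma\Delta/2$. Suppose also that all cells meeting $[t_1-2\Gamma^2\Delta,\,t_1]$ are good. We ignore the finitely many blocks in which this interval starts before time $0$. Below, only jobs of rank at most $\Delta$ are considered. By (8), each such job born in these cells has work at most $M\Delta$.

Call a slot *full* if all its $u$ channels serve these jobs. In any other slot fewer than $M$ of them are released and unfinished, and all of those are served. Let $t_0$ be the last slot in $[t_1-\Gamma^2\Delta,\,t+\Delta]$ that is not full, or the left endpoint if there is none.

After $t+\Delta$, every slot that is not full serves our job, so there are at most $M\Delta$ such slots. The work done in $(t_0,t_1]$ is therefore at least $\Sigma-M^2\Delta$, where $\Sigma$ is the sum of $u$ over this interval.

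Suppose $t_0$ is not full. Jobs already released at $t_0$ account for at most $M^2\Delta$ of this work. All the others were born after $t_0-\Delta$. Summing (8) gives
$$\Sigma-M^2\Delta\le M^2\Delta+\Sigma+3M\Delta-\delta^2(t_1-t_0)/4.$$
This is impossible, since $t_1-t_0\ge(\Gamma/2-1)\Delta$.

Otherwise $t_1-t_0=\Gamma^2\Delta$. Every job served was born after $t_0-\Gamma\Delta/2$, and so
$$\Sigma-M^2\Delta\le\Sigma+M(\Gamma/2+2)\Delta-\delta^2\Gamma^2\Delta/4.$$
This is impossible too.

A block contains fewer than $2H$ cells with lengths in $[D,L]$, and each bad cell affects $O(\Gamma^2)$ blocks. Neither $H$ nor $\Gamma$ depends on $\eta$ or $K'$, so Step 1 completes the proof. ∎

## VII. Solution of the Primal MDP

**Theorem 1.** For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ such that, for the system of Section II, the Primal MDP can be solved to accuracy $\varepsilon$ in time
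$$(2B_{\max})^{C(\varepsilon)}\cdot\mathrm{poly}(\text{input length}).$$
The resulting randomized policy makes each decision within the same bound.

*Proof.* Apply Lemmas 1 and 4, construct the reduced MDP of Lemma 6, and solve it by linear programming. Its cost is at most $\mathrm{OPT}+O(\varepsilon)$. Compute each client's long-run metrics in it, using scores per slot for the light clients. Then use the policy of Section VI. Each real metric exceeds its computed value by at most $O(\varepsilon)$:

- For a heavy client with $p^*T\le K$, Lemma 2 bounds the excess by $K\delta=\varepsilon$.
- A heavy client with $p^*T>K'$ has exactly the simulated buffer level. At most a fraction $\delta$ of its packets change quality, which costs at most $2\delta$.
- For a light client, Lemma 7 applies outside a fraction $\delta+\varepsilon$ of blocks, by Lemma 8. Each remaining block contributes $O(L)$.

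Add this excess to the computed values, and cap them at one. This gives (1) with accuracy $O(\varepsilon)$. Finally, rescale $\varepsilon$. ∎

**Theorem 2.** Fix $\varepsilon>0$. There is an algorithm, with running time of the same form, that takes a system as in Section II and targets $\tau_{n,i}\in[0,1]$, and does one of the following:

1. It correctly reports that no policy satisfies $m_{n,i}\le\tau_{n,i}$ for all $n,i$.
2. It returns a policy with $m_{n,i}\le\tau_{n,i}+\varepsilon$ for all $n,i$.

*Proof.* Start with $4N$ weights equal to one, and perform $R=\lceil\varepsilon^{-2}\ln(4N)\rceil$ rounds. In each round apply Theorem 1 to the normalized weights $w$, and put $z_{n,i}=\hat m_{n,i}-\tau_{n,i}$.

If $\sum w_{n,i}z_{n,i}>\varepsilon$, then (1) gives $\mathrm{OPT}>\sum w_{n,i}\tau_{n,i}$, and the targets are infeasible. Otherwise multiply each weight by $1+\varepsilon z_{n,i}$.

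After $R$ rounds the total weight is at most $4N(1+\varepsilon^2)^R$. Since $\ln(1+\varepsilon z)\ge\varepsilon z-\varepsilon^2$, the average of each $z_{n,i}$ over the rounds is at most $3\varepsilon$. Return the policy that picks one of the $R$ policies uniformly at random, and rescale $\varepsilon$. ∎

## VIII. Hardness of Higher Accuracy

**Theorem 3.** Unless P = NP, no algorithm performs the task of Theorem 2 in time polynomial in the input length, $B_{\max}$ and $1/\varepsilon$. This holds even with one channel, one quality and reliable links.

*Proof.* It is NP-complete to decide whether the vertices of a cubic graph can be partitioned into at most $k$ cliques [18]. Label the edges with distinct primes $P_e>k$ of polynomial size. Give each vertex $v$ a client with
$$T_v=B_v=k\prod_{e\ni v}P_e.$$
These numbers are polynomially bounded. Set the outage targets to zero and the other targets to one. A client avoids outages exactly when it is served along one residue class modulo $T_v$.

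Suppose a partition exists. Choose the residue modulo $k$ according to the clique, and give the two ends of each edge $e$ different residues modulo $P_e$. The resulting residue classes are disjoint, so the targets are met.

Suppose no partition exists. Then, for any choice of residues, two nonadjacent vertices agree modulo $k$. Their periods have greatest common divisor $k$, so their service times collide within $B_{\max}^2$ slots. Every window of $B_{\max}^2+1$ slots therefore contains an outage. Any accuracy below $1/(N(B_{\max}^2+1))$ distinguishes the two cases. ∎

## IX. Extensions

The proofs do not cover the power constraints, observed Markov fading or multi-hop networks that [1] also discusses. Fading needs a new idea, since Section VI relies on a client's most reliable option being available in every slot. Our guarantee is additive, so it does not distinguish between very small outage probabilities. We also leave open whether the running time can be made polynomial in $\log B_{\max}$.
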